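# When Is Update-Rate Regulation Never Worse Than Periodic Replanning? A Sharp Condition for Linear Plants with Unknown Zero-Mean I.I.D. Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold adaptation lets event-triggered model predictive control (MPC) meet a prescribed average update period without a disturbance model. We ask whether it can also guarantee to place its updates at least as well as a clock. The rule of Zhu, Shi, Jones and Malikopoulos cannot: for an integer target period $\alpha\ge2$, an interval cap $N>\alpha$ and any adaptation gain, its mean-square prediction error on a weakly disturbed integrator is $N/\alpha$ times the periodic value. We let the threshold fall between events and add a nominal look-ahead to the trigger statistic. If the threshold falls at least at the rate of the adaptation gain, the new rule meets the budget and is no worse than periodic replanning for every linear plant, zero-mean i.i.d. disturbance law and integrable increasing convex cost of the monitored error. For integer $2\le\alpha<N$, this rate condition is also necessary. The same rule preserves the periodic worst-case gain from disturbance to prediction error. We also compute the exact improvement for Brownian disturbances and bound the peak errors for arbitrary cumulative signals.

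## I. Introduction

### A. Background

An update budget fixes how often an MPC plan is recomputed, but not when. A periodic schedule meets the budget without monitoring anything. An event trigger with the same budget is therefore useful only if its timing is better.

Zhu et al. [1] meet the budget by correcting a threshold after each event, in proportion to the error in the last interval. They prove that the average period converges to its target. In coverage simulations they also observe lower cost than under periodic schedules with equal update counts. Their theorem does not address this second property. We study when it can be guaranteed without knowing the disturbance law, or even its scale.

### B. Related Work

*1) Average performance.* For a scalar Brownian integrator, a tuned threshold attains one third of the periodic mean-square error [2]. Triggers that are no worse than periodic control at the same rate are called consistent. Constructions include rollout [3], dynamic policies [4], threshold policies [5] and stochastic thresholds [6]. Nishida and Okano [7] recently treated sparse actuation at a prescribed rate under Gaussian noise. These guarantees concern quadratic costs, and the designs use the noise statistics. Consistency is not automatic, since triggering on a norm that does not match the cost can destroy it [8].

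*2) Worst-case performance.* Separate designs preserve the closed-loop $\ell_2$ or $H_\infty$ gain of periodic control [9], [10]. Antunes and Hespanha [11] show, under regularity assumptions, that the gain and the rate cannot both be strictly improved. These papers also optimize the controller. We leave the MPC arbitrary and measure the gain to the prediction error.

*3) Threshold dynamics.* Thresholds that decrease in time arise in optimal sampling with finitely many samples [12]. The recursion in [1] has the form used in adaptive conformal inference [13]. Our modification resembles an implicit online update [14], and our potential argument is related to virtual-queue analysis [15].

### C. Contributions and Organization

1. For linear plants, we give one trigger that meets the budget, matches or lowers every integrable increasing convex cost of the monitored error under every zero-mean i.i.d. law, and preserves the periodic prediction-error gain. It uses no noise statistics and works at every adaptation gain. To our knowledge, no earlier trigger has the average-cost guarantee in this generality.
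2. For integer periods $2\le\alpha<N$, we show that our condition on the threshold slope is necessary. We also show that no deterministic trigger with uniformly bounded budget overrun has a smaller worst-case gain.
3. We obtain the exact cost for isotropic Brownian disturbances. For cumulative signals and $N\ge2\alpha-1$, we compare pre-event peak errors with the amounts accumulated over full periods.

Section II states the problem, and Section III gives the rule and its guarantees. Sections IV and V treat Brownian and cumulative signals. Section VI concludes.

## II. Preliminaries and problem formulation

Consider the plant

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\mathbb R^n.$$

Events occur at $0=k_0<k_1<\cdots$, with intervals $\Delta_{i+1}=k_{i+1}-k_i\le N$. As in [1], we assume that an inner MPC supplies an executable plan of length at least $N$ at each event. The plan is applied until the next event.

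The state minus its nominal prediction, at age $j$ of cycle $i$, satisfies

$$\xi_i(0)=0,\qquad \xi_i(j+1)=A\xi_i(j)+w_{k_i+j}.\tag{1}$$

This recursion does not depend on the MPC. We use it to define $\xi_i(j)$ also after the cycle has ended.

Fix a convex loss $\ell:\mathbb R^n\to[0,\infty)$ with $\ell(0)=0$, and put $e_i(j)=\ell(\xi_i(j))$. The error under which the input $u_k$ is applied is

$$y_k=e_i(k-k_i),\qquad k_i\le k<k_{i+1}.$$

Let $\alpha\ge1$ be the target period, with $a:=\lceil\alpha\rceil\le N$. The *periodic timetable* updates at $s_i=\lfloor i\alpha\rfloor$. Its intervals are $d_i=s_{i+1}-s_i$, and its errors under a disturbance $w$ are $y_k^{\rm per}(w)$.

For random disturbances and a cost function $h$, define

$$J=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{k<T}h(y_k).$$

When $\ell$ is a seminorm and $1\le p<\infty$, let $G$ be the least constant such that $\sum_k y_k^p\le G^p\sum_k\|w_k\|^p$ for all finitely supported $w$. Write $J_{\rm per}$ and $G_{\rm per}$ for the values under the timetable. We seek one trigger, independent of $h$, $p$ and the disturbance law, that achieves

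- **Aim 1:** $k_i/i\to\alpha$;
- **Aim 2:** $J\le J_{\rm per}$;
- **Aim 3:** $G\le G_{\rm per}$.

## III. Running-threshold event-triggered MPC

### A. Threshold adaptation and implementation

The trigger statistic is

$$g_i(j)=\min_{0\le r\le (d_i-1-j)_+}\ell\bigl(A^r\xi_i(j)\bigr),\tag{2}$$

where $r$ is an integer. It discounts an error that would decay by itself before age $d_i$. For $j\ge d_i-1$ it equals $e_i(j)$.

> **Algorithm 1: Running-threshold event-triggered MPC**
>
> *Input:* $\alpha$, $N$, gain $\eta>0$, slope $\kappa\ge0$, initial threshold $\varepsilon_0$.
>
> For $i=0,1,\ldots$:
> 1. Solve the MPC at time $k_i$ and start applying the plan.
> 2. Let $\Delta_{i+1}$ be the first $j\ge1$ with $g_i(j)>\varepsilon_i+\kappa(d_i-j)$ or $j=N$.
> 3. Set $\varepsilon_{i+1}=\varepsilon_i+\eta(d_i-\Delta_{i+1})$.

**Remark 1.** If $\ell(A\xi)\ge\ell(\xi)$ for all $\xi$, then $g_i=e_i$. If, in addition, $\ell$ is a norm and $\alpha$ is an integer, then $\kappa=0$ gives exactly the algorithm of [1]. With $\kappa=\eta$, the statistic is compared with the value that $\varepsilon_{i+1}$ would take if the event occurred now.

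### B. Assumption and main theorem

**Assumption 1.** The $w_k$ are i.i.d., integrable and of mean zero. The function $h:[0,\infty)\to[0,\infty)$ is convex, nondecreasing and not identically zero, with $h(0)=0$. Moreover, $c_j:=\mathbb E\,h(e_0(j))<\infty$ for $j\le N$.

Under this assumption $h\circ\ell$ is convex. The vector $\xi_0(j+1)$ is a copy of $\xi_0(j)$ plus the independent centered term $A^jw_0$. Hence $c_j$ is nondecreasing, by Jensen's inequality.

It follows that $P(t)=\int_0^t c_{\lfloor u\rfloor}\,du$ is convex and that $P(t)/t$ is nondecreasing. A cycle of fixed length $d$ has expected cost $P(d)$. Since $P$ is affine between consecutive integers,

$$J_{\rm per}=\frac{P(\alpha)}{\alpha},\qquad \sum_{i<m}P(d_i)=mP(s_m/m)\le J_{\rm per}\,s_m.\tag{3}$$

By convexity of $P$, no deterministic schedule with average period $\alpha$ costs less than the timetable.

For a run of Algorithm 1, define the *re-timed disturbance*

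$$\tilde w_{s_i+j}=\begin{cases}w_{k_i+j},&j<\Delta_{i+1},\\0,&j\ge\Delta_{i+1},\end{cases}\qquad 0\le j<d_i.$$

Long cycles are truncated, and short cycles are padded with zeros.

**Theorem 1 (Dominance at every gain).** *Let $\kappa\ge\eta>0$ and $\varepsilon_0=0$.*

1. *Aim 1 holds for every bounded disturbance, and almost surely under Assumption 1. With $M_i=\max_{j<a}e_i(j)$, every disturbance satisfies*
$$-1\le s_m-k_m\le\eta^{-1}\max_{i<m}M_i,\qquad m\ge1.\tag{4}$$

2. *For every disturbance, every $m$ and every nondecreasing $h$ with $h(0)=0$,*
$$\sum_{k<k_m}h(y_k)\le\sum_{k<s_m}h\bigl(y_k^{\rm per}(\tilde w)\bigr).\tag{5}$$
*In particular, Aim 3 holds when $\ell$ is a seminorm.*

3. *Under Assumption 1, Aim 2 holds. For every $T\ge1$,*
$$\mathbb E\sum_{k<T}h(y_k)\le J_{\rm per}(T+N-1)+C,\tag{6}$$
*where $C=\sum_{r\ge1}(J_{\rm per}-h(\eta r))_+<\infty$.*

4. *Suppose in addition that $h$ is strictly increasing, that $d=\lfloor\alpha\rfloor$ satisfies $2\le d<N$, and that*
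$$\operatorname{ess\,sup}e_0(d-1)-\operatorname{ess\,inf}e_0(d)>\kappa.\tag{7}$$
*Then $J<J_{\rm per}$.*

Condition (7) holds for every $\kappa$ if the noise is nondegenerate Gaussian and $\ell\not\equiv0$. For $h(y)=y$, the constant in (6) satisfies $C\le J_{\rm per}^2/(2\eta)$.

*Proof.* Let $z_i=s_i-k_i$ be the lead over the timetable, so that $\varepsilon_i=\eta z_i$. Within cycle $i$, write

$$d=d_i,\qquad \Delta=\Delta_{i+1},\qquad \theta(j)=\eta(z_i+d-j).$$

Thus $\theta(\Delta)=\varepsilon_{i+1}$.

*Part 1: early and late cycles.*

*Case 1: $\Delta<d$.* The event was not forced by the cap, because $d\le N$. Using $\kappa\ge\eta$,

$$g_i(\Delta)>\varepsilon_i+\kappa(d-\Delta)\ge\theta(\Delta)\ge\theta(j),\qquad \Delta\le j<d.\tag{8}$$

In particular, $\varepsilon_i<\varepsilon_{i+1}<M_i$.

*Case 2: $\Delta>d$.* No event occurred at ages $d,\ldots,\Delta-1$. Using $\kappa\ge\eta$ again,

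$$0\le e_i(j)\le\varepsilon_i+\kappa(d-j)\le\theta(j),\qquad d\le j<\Delta.\tag{9}$$

Taking $j=\Delta-1$ gives $-\eta\le\varepsilon_{i+1}<\varepsilon_i$.

If $\Delta=d$, the threshold is unchanged. Induction proves (4), and hence Aim 1 for bounded disturbances.

Under Assumption 1, let $\mathcal F_k=\sigma(w_0,\ldots,w_{k-1})$. Each $k_i$ is a bounded stopping time, so $(w_{k_i+j})_{j\ge0}$ is a copy of $w$ independent of $\mathcal F_{k_i}$. The $M_i$ are therefore identically distributed. They are integrable because $h$ grows at least linearly. The Borel–Cantelli lemma gives $M_i/i\to0$ almost surely, and (4) gives Aim 1.

*Part 2: a one-cycle identity.* Let $h$ be nondecreasing with $h(0)=0$, and extend it by zero to negative arguments. Put $\Phi(z)=\sum_{r=1}^z h(\eta r)$, with $\Phi(z)=0$ for $z\le0$. Then $\Phi(z)-\Phi(z-1)=h(\eta z)$ for every integer $z$. Define

$$\tilde e_i(j)=\begin{cases}e_i(j),&j\le\Delta,\\ \ell\bigl(A^{j-\Delta}\xi_i(\Delta)\bigr),&j>\Delta.\end{cases}$$

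We claim that

$$\sum_{j<\Delta}h(e_i(j))+\Phi(z_{i+1})-\Phi(z_i)+D_i=\sum_{j<d}h(\tilde e_i(j)),\qquad D_i\ge0.\tag{10}$$

In Case 1, $\Phi(z_{i+1})-\Phi(z_i)=\sum_{j=\Delta}^{d-1}h(\theta(j))$. The identity therefore holds with

$$D_i=\sum_{j=\Delta}^{d-1}\bigl[h(\tilde e_i(j))-h(\theta(j))\bigr].\tag{11}$$

By (2), $\tilde e_i(j)\ge g_i(\Delta)$ on this range. Each term is thus nonnegative by (8).

In Case 2, $\Phi(z_i)-\Phi(z_{i+1})=\sum_{j=d}^{\Delta-1}h(\theta(j))$. The identity holds with

$$D_i=\sum_{j=d}^{\Delta-1}\bigl[h(\theta(j))-h(e_i(j))\bigr],\tag{12}$$

and each term is nonnegative by (9). If $\Delta=d$, take $D_i=0$.

*Part 3: re-timing.* For $j<d_i$, the definition of $\tilde w$ gives $\tilde e_i(j)=y^{\rm per}_{s_i+j}(\tilde w)$. Sum (10) over $i<m$ and use $\Phi(z_0)=0\le\Phi(z_m)$. This proves (5).

The right side of (5) depends only on $\tilde w_k$ for $k<s_m$, and

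$$\sum_{k<s_m}\|\tilde w_k\|^p\le\sum_{k<k_m}\|w_k\|^p.$$

Taking $h(y)=y^p$ and letting $m\to\infty$ proves Aim 3.

*Part 4: expectations.* Let Assumption 1 hold. For $r<j$, the event $\{\Delta=r\}$ belongs to $\mathcal F_{k_i+r}$, and

$$\mathbb E[\xi_i(j)\mid\mathcal F_{k_i+r}]=A^{j-r}\xi_i(r).$$

Apply conditional Jensen to $h\circ\ell$ on each of these events. On $\{\Delta\ge j\}$ we have $\tilde e_i(j)=e_i(j)$. Together these give

$$\mathbb E[h(\tilde e_i(j))\mid\mathcal F_{k_i}]\le c_j.\tag{13}$$

Let $S=\#\{i:k_i<T\}$. Then $S\le T$ and $T\le k_S\le T+N-1$. Also $\{i<S\}=\{k_i<T\}\in\mathcal F_{k_i}$. Sum (10) over $i<S$, and use (13), (3) and $s_S=k_S+z_S$:

$$\begin{aligned}
\mathbb E\sum_{k<T}h(y_k)+\mathbb E\sum_{i<S}D_i
&\le\mathbb E\Bigl[\sum_{i<S}P(d_i)-\Phi(z_S)\Bigr]\\
&\le\mathbb E\bigl[J_{\rm per}k_S+J_{\rm per}z_S-\Phi(z_S)\bigr]\\
&\le J_{\rm per}(T+N-1)+C.
\end{aligned}\tag{14}$$

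The constant $C$ is finite because $h$ is unbounded. This proves (6). Statement 4 is proved in Appendix A. ∎

The potential $\Phi$ assigns the price $h(\eta z)$ to the $z$-th sample of lead. Gaining that sample by an early event saves at least this price. Giving it back by a late event costs at most the same price.

The bound on prediction errors transfers to the closed-loop cost of unconstrained MPC with a Riccati terminal weight.

**Corollary 1 (Closed-loop cost).** *Let $Q\succeq0$ and $R\succ0$. Let $\Pi\succeq0$ be a stabilizing solution of the associated Riccati equation, with feedback gain $K$, and let each plan apply $K$ to the predicted state. Take*

$$\ell(\xi)=\xi^\top K^\top(R+B^\top\Pi B)K\xi,\qquad \kappa\ge\eta,\qquad\varepsilon_0=0.$$

*For every zero-mean i.i.d. law with finite covariance $W$, the upper long-run average of $\mathbb E[x_k^\top Qx_k+u_k^\top Ru_k]$ is at most its value under the timetable.*

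*Proof.* Completing the square gives, for either schedule,

$$\mathbb E\sum_{k<T}(x_k^\top Qx_k+u_k^\top Ru_k)=x_0^\top\Pi x_0-\mathbb E\,x_T^\top\Pi x_T+T\operatorname{tr}(\Pi W)+\mathbb E\sum_{k<T}y_k.$$

By (6) with $h(y)=y$, the average under Algorithm 1 is at most $\operatorname{tr}(\Pi W)+J_{\rm per}$. Under the timetable, the state follows the stable matrix $A+BK$, driven by terms with bounded second moments. Its terminal term is therefore bounded, and its average equals that value. ∎

### C. Sharpness of the guarantees

**Theorem 2 (The slope condition is necessary).** *Let $\alpha$ be an integer with $2\le\alpha<N$, and let $\eta>0$ and $\varepsilon_0$ be arbitrary. Take $n=1$, $\ell(\xi)=|\xi|$, $h(y)=y^2$, and independent equiprobable disturbances $w_k=\pm\gamma$.*

1. *If $0\le\kappa<\eta$, there are $A\in(0,1)$ and $\gamma>0$ for which Aim 1 holds but $J>J_{\rm per}$.*
2. *If $\kappa=0$ and $A=1$, which is the rule of [1], then $J=(N/\alpha)J_{\rm per}$ for all sufficiently small $\gamma>0$.*

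*Proof.* Every $\varepsilon_i$ lies in the lattice $\mathcal L=\varepsilon_0+\eta\mathbb Z$. In both examples the statistic is bounded. As in [1], a threshold above that bound cannot increase, and a negative threshold cannot decrease. The thresholds are therefore bounded, and $k_i/i\to\alpha$.

*Part 1.* Every value compared with the statistic lies in the locally finite set

$$\Lambda=\mathcal L+\{\kappa(\alpha-j):1\le j\le N\}.$$

Choose $\gamma>0$ outside $\Lambda$ with $\varepsilon+\kappa<\gamma<\varepsilon+\eta$ for some $\varepsilon\in\mathcal L$. Then choose $A=\delta\in(0,1/2)$ so small that $\Lambda$ misses both

$$(0,2\gamma\delta]\qquad\text{and}\qquad[\gamma-2\gamma\delta,\gamma+2\gamma\delta].$$

By (1) and (2), $g_i(j)$ lies in the first interval for $1\le j\le\alpha-2$, and in the second for $j\ge\alpha-1$. No comparison depends on the signs of $w$, so the schedule is deterministic.

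An interval of length $\alpha$ would require $\varepsilon_i<\gamma\le\varepsilon_i+\kappa$. The choice of $\gamma$ excludes this, so $|\Delta_i-\alpha|\ge1$ for all $i$.

Here $c_j=\gamma^2\sum_{r<j}\delta^{2r}$, so $b=(c_\alpha-c_{\alpha-1})/2$ is positive. Convexity gives

$$P(\Delta)\ge P(\alpha)+\tfrac12(c_\alpha+c_{\alpha-1})(\Delta-\alpha)+b|\Delta-\alpha|.$$

Averaging over cycles yields $J\ge J_{\rm per}+b/\alpha$.

*Part 2.* Let $N\gamma$ be smaller than the least positive element of $\mathcal L$. Then $\Delta_{i+1}=1$ if $\varepsilon_i\le0$, and $\Delta_{i+1}=N$ otherwise. The schedule is again deterministic, and long cycles have frequency $(\alpha-1)/(N-1)$. Since $P(d)=\gamma^2d(d-1)/2$ for integer $d$,

$$J=\frac{\gamma^2N(\alpha-1)}{2\alpha},\qquad J_{\rm per}=\frac{\gamma^2(\alpha-1)}2.\qquad∎$$

For the values $N=15$ and $\alpha=6$ used in [1], the ratio is $2.5$. The example needs disturbances that are small relative to $\eta$, so it does not contradict the simulations there.

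The worst-case gain in Theorem 1 cannot be improved either. The following statement, proved in Appendix B, is a prediction-error counterpart of [11].

**Proposition 1.** *Let $\alpha$ be an integer and $\ell$ a seminorm. Consider a deterministic causal trigger for which there are $\gamma>0$ and $b_0\ge0$ such that $k_i\ge\alpha i-b_0$ for all $i$ whenever $\sup_k\|w_k\|\le\gamma$. Then $G\ge G_{\rm per}$.*

By (4), the rule of Theorem 1 belongs to this class. For integer $\alpha$ it thus has the smallest gain in the class.

## IV. Case I: exact improvement for Brownian disturbances

To measure how much is gained, consider the continuous-time rule with $\kappa=\eta$, $\varepsilon_0=0$ and no cap. Let $Z$ be a standard Brownian motion in $\mathbb R^n$, let $\sigma>0$, and set

$$e_i(t)=\sigma^2\|Z_{k_i+t}-Z_{k_i}\|_2^2,\qquad \theta_i(t)=\varepsilon_i+\eta(\alpha-t).$$

Cycle $i$ ends when $e_i$ first meets $\theta_i$, and $\varepsilon_{i+1}=\theta_i(\Delta_{i+1})$. The rule does not use $\sigma$. Periodic updates have average error $J_{\rm per}=n\sigma^2\alpha/2$.

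**Theorem 3.** *For every $\eta>0$, we have $k_m/m\to\alpha$ almost surely, and*

$$\lim_{m\to\infty}\frac{\mathbb E\int_0^{k_m}y_t\,dt}{\mathbb E\,k_m}=J_{\rm per}\,\frac{\eta+2n\sigma^2}{\eta+2(n+2)\sigma^2}.\tag{15}$$

*Proof.* At each event $e_i(\Delta_{i+1})=\varepsilon_{i+1}$. Hence $0\le\varepsilon_i\le i\eta\alpha$ and $\Delta_{i+1}\le(i+1)\alpha$. All stopped processes below are therefore bounded, and optional stopping applies.

Put $\mu=n\sigma^2$ and $\beta=2\mu+4\sigma^2$. By Itô's formula, the processes

$$e_i,\qquad e_i^2,\qquad e_i(\theta_i-e_i)+\frac{\mu}{2\eta}\theta_i^2$$

have drifts $\mu$, $\beta e_i$ and $-(\eta+\beta)e_i$, respectively. Write $f_i=\mathbb E\varepsilon_i$, $v_i=\mathbb E\varepsilon_i^2$ and $I_i=\mathbb E\int_0^{\Delta_{i+1}}e_i(t)\,dt$. Stopping the three processes gives

$$f_{i+1}=\mu\,\mathbb E\Delta_{i+1},\qquad v_{i+1}=\beta I_i,$$

$$(\eta+\beta)I_i=\frac{\mu}{2\eta}\bigl(v_i+2\eta\alpha f_i+\eta^2\alpha^2-v_{i+1}\bigr).\tag{16}$$

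The first identity and the threshold update give $f_{i+1}=\mu(f_i+\eta\alpha)/(\mu+\eta)$. Thus $f_i\to\mu\alpha$ and $\mathbb E\Delta_i\to\alpha$. Eliminating $I_i$ from the other two gives

$$\Bigl(1+\frac{2\eta(\eta+\beta)}{\mu\beta}\Bigr)v_{i+1}=v_i+2\eta\alpha f_i+\eta^2\alpha^2.$$

This recursion is stable, so $v_i$ converges. Passing to the limit in (16),

$$I_i\to\frac{\mu\alpha^2}{2}\,\frac{\eta+2\mu}{\eta+\beta}.$$

Cesàro averaging proves (15). Finally, boundedness of $v_i$, Chebyshev's inequality and the Borel–Cantelli lemma give $\varepsilon_m/m\to0$ almost surely. Since $k_m=\alpha m-\varepsilon_m/\eta$, the rate follows. ∎

The ratio in (15) increases with $\eta$ from $n/(n+2)$ to $1$. The lower limit is the known optimum for a trigger tuned to $\sigma$ [2], [16]. For $n=1$ and $\eta=\sigma^2$ the ratio is $3/7$, while the mean lead over the timetable tends to just one period.

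## V. Case II: arbitrary cumulative signals

Inequality (5) compares two different disturbances. For peak errors, a comparison on the same signal is possible, with no probabilistic model and no linearity.

Let $\rho_k\ge0$, $k\in\mathbb Z$, be a fixed sequence supported in $[0,T)$, and put $F(I)=\sum_{k\in I}\rho_k$. Replace (2) by any statistic satisfying

$$0\le g_i(j)\le F\bigl([k_i,k_i+j)\bigr).\tag{17}$$

One example is the displacement of a moving reference, with $\rho_k$ its step length. Another is the prediction-error norm of a nonlinear plant with additive disturbance and state Lipschitz constant at most one, with $\rho_k=\|w_k\|$. The nonlinear benchmark in [1] is of this kind.

Let $q_i=\max_{0\le j<\Delta_{i+1}}g_i(j)$ be the largest value tolerated without an update.

**Theorem 4.** *Let $\alpha\ge2$ be an integer, $N\ge2\alpha-1$ and $\kappa=\eta$, and assume (17). For $r=0,\ldots,\alpha-1$, let $q_i^{(r)}$ be the peaks of the run with $\varepsilon_0=-r\eta$. Then every convex nondecreasing $h:[0,\infty)\to[0,\infty)$ with $h(0)=0$ satisfies*

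$$\frac1\alpha\sum_{r=0}^{\alpha-1}\sum_{i\ge0}h\bigl(q_i^{(r)}\bigr)\le\frac1\alpha\sum_{k\in\mathbb Z}h\bigl(F([k,k+\alpha))\bigr).\tag{18}$$

The right side is the cost of the amounts accumulated between periodic updates, averaged over the $\alpha$ phases. These amounts equal the periodic errors just before each update when the statistic is additive, and otherwise bound them from above. The left side omits the triggering sample, at which the error is reset.

*Proof.* Fix $r$ and a level $\lambda\ge0$. Put $t_i=i\alpha-r-\lfloor\lambda/\eta\rfloor$, and define the cells $C_i=[t_i,t_{i+1})$. At time $k$ in cycle $i$, the running threshold is $\eta((i+1)\alpha-r-k)$. It exceeds $\lambda$ exactly when $k<t_{i+1}$. We show that

$$\sum_i(q_i-\lambda)_+\le\sum_{i\in\mathbb Z}\bigl(F(C_i)-\lambda\bigr)_+.\tag{19}$$

Call an index $i$ *low* if $k_i\ge t_i$, or equivalently $\varepsilon_i\le\lambda$. Index $0$ is low. There are infinitely many low indices, because a cycle starting after time $T$ with $\varepsilon_i\ge0$ lowers the threshold by at least $\eta$.

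Let $u<v$ be consecutive low indices. For $u\le i<v-1$, put $I_i=[k_i,k_{i+1})$. The last cycle is handled as follows.

- If $q_{v-1}\le\lambda$, discard it and set $v'=v-1$.
- Otherwise, let $k^*$ be a time at which $q_{v-1}$ is attained. No event occurs at $k^*$, so $k^*<t_v$. Put $I_{v-1}=[k_{v-1},k^*)$ and set $v'=v$.

The $v'-u$ intervals $I_u,\ldots,I_{v'-1}$ are disjoint and satisfy $q_i\le F(I_i)$. They lie in $[t_u,t_{v'})$, which consists of $v'-u$ cells.

Call $I_i$ *heavy* if $F(I_i)>\lambda$, and *light* otherwise. A light interval has $i<v-1$, so it ends while the threshold exceeds $\lambda$. By (17), its event was forced by the cap. Its length is then $N\ge2\alpha-1$, so it contains a whole cell.

Delete one such cell for each light interval. The remaining cells cover the heavy intervals and are equal to them in number. Therefore

$$\sum_{i=u}^{v-1}(q_i-\lambda)_+\le\sum_{\rm heavy}\bigl(F(I_i)-\lambda\bigr)\le\sum_{\rm remaining}\bigl(F(C_i)-\lambda\bigr)\le\sum_{i=u}^{v-1}\bigl(F(C_i)-\lambda\bigr)_+.$$

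Summing over consecutive low indices proves (19).

As $r$ varies, the cells run once through all $\alpha$ phases. This gives (18) for $h(y)=(y-\lambda)_+$. Every admissible $h$ has the form $\int_{[0,\infty)}(y-\lambda)_+\,\nu(d\lambda)$ for a nonnegative measure $\nu$, and integration completes the proof. ∎

## VI. Conclusion

Meeting an update budget by threshold feedback does not by itself ensure good timing. For linear plants with zero-mean i.i.d. disturbances, Algorithm 1 is never worse than the timetable once its threshold falls between events at least at the rate of the adaptation gain. For integer periods $2\le\alpha<N$, no smaller slope has this property. The same rule retains the periodic worst-case gain to the prediction error.

These guarantees concern prediction errors and, through Corollary 1, linear-quadratic cost. They do not establish dominance for the locational coverage cost of [1]. That cost, and time-averaged comparisons for nonlinear plants or correlated disturbances, remain to be studied.

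## Appendix A: Strict improvement

We prove statement 4 of Theorem 1. Consider a cycle with $d_i=d=\lfloor\alpha\rfloor$. The conditional mean of $D_i$ given $\mathcal F_{k_i}$ is a function $\psi(z_i)$ of the integer lead $z_i\ge-1$. We show that $\inf_z\psi(z)>0$.

Every early event has $D_i>0$. Indeed, the terms of (11) satisfy $\tilde e_i(j)>\theta(j)\ge\eta(z_i+1)\ge0$, and $h$ is strictly increasing.

Fix $z\ge-1$. If $\eta z+\kappa<\operatorname{ess\,sup}e_0(d-1)$, an early event has positive probability. Otherwise, (7) shows that $e_i(d)<\eta z$ has positive probability. On that event $\Delta\ne d$, because $d<N$. Either the cycle is early, or the term $j=d$ of (12) is positive. Hence $\psi(z)>0$ in all cases.

For each fixed disturbance block, $\Delta=N$ once $z$ is large, and then $D_i\ge h(\eta z)-h(e_i(d))$. Fatou's lemma gives $\psi(z)\to\infty$ as $z\to\infty$. Thus $\psi_*:=\inf_{z\ge-1}\psi(z)>0$.

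The indices with $d_i=d$ have density $1-\alpha+d>0$, and $S\ge T/N$. Inequality (14) now gives

$$J\le J_{\rm per}-\psi_*(1-\alpha+d)/N.\qquad∎$$

## Appendix B: Proof of Proposition 1

Suppose that $G<G_{\rm per}$. Periodic errors decouple across cycles. Hence some block $v_0,\ldots,v_{\alpha-2}$ with $\sum_j\|v_j\|^p=1$ produces

$$\sum_{j<\alpha}e_0(j)^p=G^p+\delta,\qquad\delta>0.$$

Set $v_j=0$ for $j\ge\alpha-1$. Choose $\zeta>1$ with $G^p/(\zeta^p-1)<\delta$, and an integer $m>b_0$.

During cycle $i<m$, apply $w_{k_i+j}=\gamma_iv_j$ with $\gamma_i=\gamma\zeta^{i-m}$. Apply zero afterwards. Causality makes this disturbance well defined, and it is bounded by $\gamma$.

One of the first $m$ cycles has length at least $\alpha$, since otherwise $k_m\le\alpha m-m<\alpha m-b_0$. Let $i$ be such a cycle, and set the disturbance to zero from time $k_i+\alpha-1$ onward. This changes no decision up to and including that time. The resulting disturbance satisfies

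$$\sum_ky_k^p\ge\gamma_i^p(G^p+\delta)>G^p\gamma_i^p\Bigl(1+\frac1{\zeta^p-1}\Bigr)\ge G^p\sum_k\|w_k\|^p,$$

which contradicts the definition of $G$. ∎

## References

[1] P. Zhu, J. Shi, C. N. Jones and A. A. Malikopoulos, "Adaptive event-triggered model predictive coverage control with average update-rate regulation," arXiv:2610.15325, 2026.

[2] K. J. Åström and B. M. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," *Proc. IEEE CDC*, 2002.

[3] D. Antunes and W. P. M. H. Heemels, "Rollout event-triggered control: Beyond periodic control performance," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[4] D. J. Antunes and B. A. Khashooei, "Consistent dynamic event-triggered policies for linear quadratic control," *IEEE Trans. Control Netw. Syst.*, vol. 5, 2018.

[5] B. A. Khashooei, D. J. Antunes and W. P. M. H. Heemels, "A consistent threshold-based policy for event-triggered control," *IEEE Control Syst. Lett.*, vol. 2, 2018.

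[6] F. D. Brunner, D. Antunes and F. Allgöwer, "Stochastic thresholds in event-triggered control: A consistent policy for quadratic control," *Automatica*, vol. 89, 2018.

[7] S. Nishida and K. Okano, "Linear quadratic control with event-based control actions: Performance beyond periodic control," arXiv:2611.27416, 2026.

[8] D. Meister and F. Allgöwer, "Performance implications of different $p$-norms in level-triggered sampling," arXiv:2309.03804, 2023.

[9] M. Balaghiinaloo, D. J. Antunes and W. P. M. H. Heemels, "An $\ell_2$-consistent event-triggered control policy for linear systems," *Automatica*, vol. 125, 2021.

[10] L. Mi and L. Mirkin, "$H_\infty$ event-triggered control with performance guarantees vis-à-vis the optimal periodic solution," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[11] D. J. Antunes and J. P. Hespanha, "Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate," arXiv:2310.17033, 2023.

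[12] M. Rabi, G. V. Moustakides and J. S. Baras, "Adaptive sampling for linear state estimation," arXiv:0904.4358, 2009.

[13] I. Gibbs and E. Candès, "Adaptive conformal inference under distribution shift," *Proc. NeurIPS*, 2021.

[14] B. Kulis and P. L. Bartlett, "Implicit online learning," *Proc. ICML*, 2010.

[15] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[16] T. Henningsson, *Stochastic Event-Based Control and Estimation*, Ph.D. dissertation, Lund University, 2012.
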